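# Almost linear time least squares on lower sets: Legendre spaces of low interaction order and Kronecker subsets of low degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leverage score sampling reduces a least squares problem on a lower set with $N$ elements to about $N\log N$ rows, but multiplying by the resulting dense matrix takes quadratic time. This paper gives a randomized solver that avoids this cost when each multi-index has at most $k=o(\log N)$ nonzero entries. For Legendre approximation of a function $b$ on any lower set in $D\le N$ variables, its expected squared error is at most $1+\epsilon$ times the optimum plus $\eta\|b\|^2$. In expectation it uses $N(2+\log N/k)^{O(k)}(1/\epsilon+\log(1/\eta))$ function values and exact arithmetic operations, apart from writing out the sample points. The dependence on $N$ is $N\,\mathrm{polylog}\,N$ for bounded $k$, and $N^{1+o(1)}$ for $k=o(\log N)$. For lower column subsets of Kronecker products of arbitrary matrices of full column rank, the same number of samples suffices. After QR decomposition of the factors, the operation count grows only by the largest product of the nonzero entries of a zero-based multi-index.

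**Keywords:** Least squares, Kronecker product, Lower sets, Fast transforms, Polynomial chaos

## 1 Introduction

Let $A\in\mathbb R^{M\times N}$ and $b\in\mathbb R^M$, with $M$ too large for all of $b$ to be read. We seek a random vector $\tilde x$ such that

$$
\mathbb E\|A\tilde x-b\|^2\le(1+\epsilon)\min_x\|Ax-b\|^2+\eta\|b\|^2. \tag{1}
$$

Here $\eta$ is a stopping tolerance. It should enter the cost only through $\log(1/\eta)$, because in function approximation the optimal residual is often far smaller than $\|b\|$.

The usual approach draws $O(N\log N+N/\epsilon)$ rows according to their leverage scores and solves the smaller problem [2, 3]. Malik, Xu, Cheng, Becker, Doostan and Narayan [1] made the first step fast for matrices

$$
A=\Big(\bigotimes_{d=1}^D A^{(d)}\Big)_{:,\mathcal J},\qquad A^{(d)}\in\mathbb R^{M_d\times N_d}, \tag{2}
$$

where $\mathcal J$ is a lower set. The second step then dominates the arithmetic. The sampled matrix has at least $N^2$ entries, and independent rows discard the grid structure that makes Kronecker products cheap to apply.

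This paper addresses the cost of the whole solve. We number columns from zero, take logarithms to base 2, and assume $N=|\mathcal J|\ge\max(D,2)$, which holds whenever every variable is used. Set

$$
k=\max_{\alpha\in\mathcal J}|\operatorname{supp}\alpha|,\qquad
B=\max_{\alpha\in\mathcal J}\prod_{d\in\operatorname{supp}\alpha}\alpha_d,\qquad
G=\Big(2+\frac{\log N}{k}\Big)^k. \tag{3}
$$

Every lower set has *interaction order* $k\le\log N$. If $k=\delta\log N$, then $G=N^{\delta\log(2+1/\delta)}$. Thus $G=N^{o(1)}$ as soon as $k=o(\log N)$.

### 1.1 Contributions

We prove two results. The counts below are expected values in exact arithmetic. They omit the factor $1/\epsilon+\log(1/\eta)$ and the cost of writing out the sample locations.

- For Legendre approximation on any lower set, the analogue of (1) is reached with $NG^{O(1)}$ function values and operations. There is no restriction on the polynomial degrees and no assumption on $b$ beyond square integrability.
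- For arbitrary factors of full column rank, (1) is reached with $NG^{O(1)}$ entries of $b$ and $NBG^{O(1)}$ operations, after preprocessing of the same order as in [1]. No incoherence is needed.

The cost is therefore $N^{1+o(1)}$ if $k=o(\log N)$ and, in the second case, also $B=N^{o(1)}$. To our knowledge, the best earlier bounds for general lower sets in these regimes are quadratic in $N$. The price is oversampling by $G^{O(1)}$ in place of $\log N$.

### 1.2 Related Work

**Leverage score sampling.** The continuous counterpart of [1] is optimal weighted least squares [3], surveyed in [4]. It has nearly optimal sample size and leads to dense systems.

**Kronecker regression.** For a full Kronecker product, Fahrbach, Fu and Ghadiri [6] improved on Diao et al. [5] and obtained a leading cost of $\tilde O(N^{1.626}/\epsilon)$ when the factors split evenly. Sketching each factor separately has a cost linear in $N$ but exponential in $D$. These methods are designed for the full product of column sets.

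**Fourier and Chebyshev systems.** Rank-1 lattices give fast transforms for these systems on general index sets [7, 8]. The closest result is due to Kämmerer [9], who discretizes Chebyshev spans using $O(2^kN\log N)$ points with a fast transform. These constructions use the fact that the underlying measure is the image of the uniform measure on a torus. Changing to another product measure can lose a factor exponential in $D$. Sparse harmonic transforms [10] treat bounded orthonormal product bases and unknown supports, at a higher polynomial cost.

**Sparse grids.** Interpolation on lower sets is fast [11, 12]. Its error is controlled by a Lebesgue constant times a uniform-norm error, which does not give (1).

**Borrowed tools.** Our outer iteration is the residual Monte Carlo method of Wasilkowski and Woźniakowski [13], refined by Krieg [14]. Estimating many Fourier coefficients from pairwise independent points goes back to [15, 16]. We also use color coding [17], and our two-point restrictions are related to symmetrization on product spaces [18, Ch. 10]. The new ingredients are a random restriction that turns the problem into a Fourier problem without changing the measure, and a design on which the restricted residual can be evaluated exactly and quickly.

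## 2 Preliminaries

Arithmetic on complex numbers, comparisons, elementary functions and uniform random draws have unit cost. Multi-indices are stored by their nonzero entries. Sample locations are generated implicitly. Writing out all $D$ coordinates of one location costs $O(D\log N)$, which we charge to the query of $b$.

Since $G\ge2^k$ and $G\ge2+\log N$, factors $2^{O(k)}$ and $(\log N)^{O(1)}$ are absorbed in $G^{O(1)}$. All implied constants in Sections 2 and 3 are absolute.

### 2.1 Lower Subsets and Product Spaces

A finite set $\mathcal J\subset\mathbb N_0^D$ is *lower* if $\alpha\in\mathcal J$ and $0\le\beta\le\alpha$ imply $\beta\in\mathcal J$. In that case $\prod_d(\alpha_d+1)\le N$ for all $\alpha\in\mathcal J$. The inequality of arithmetic and geometric means gives

$$
\prod_{d\in\operatorname{supp}\alpha}\log(\alpha_d+1)\le\Big(1+\frac{\log N}{k}\Big)^k\le G. \tag{4}
$$

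We work on a product probability space with measure $\mu=\bigotimes_d\mu_d$. Each coordinate has a real orthonormal system $\varphi^{(d)}_0=1,\varphi^{(d)}_1,\dots$. We write

$$
\varphi_\alpha=\bigotimes_d\varphi^{(d)}_{\alpha_d},\qquad 
f_c=\sum_{\alpha\in\mathcal J}c_\alpha\varphi_\alpha,\qquad 
c(h)=(\langle h,\varphi_\alpha\rangle)_{\alpha\in\mathcal J}.
$$

In the *Legendre case*, $\mu_d$ is uniform on $[-1,1]$ and $\varphi_j$ is the orthonormal Legendre polynomial of degree $j$.

In the *matrix case*, let $A^{(d)}=Q^{(d)}R^{(d)}$ be thin QR decompositions. By [1, Proposition 3.3] and its proof, $A=QR$ with

$$
Q=\Big(\bigotimes_d Q^{(d)}\Big)_{:,\mathcal J},\qquad R=\Big(\bigotimes_d R^{(d)}\Big)_{\mathcal J,\mathcal J}.
$$

Suppose for now that column $0$ of each $Q^{(d)}$ has no zero entry. This assumption is removed at the end of Section 3. Put

$$
\mu_d(i)=(Q^{(d)}_{i,0})^2,\qquad \varphi^{(d)}_j(i)=Q^{(d)}_{i,j}/Q^{(d)}_{i,0}.
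$$

Dividing entry $(i_1,\dots,i_D)$ of a vector by $\prod_dQ^{(d)}_{i_d,0}$ is an isometry from $\mathbb R^M$ to $L^2(\mu)$ that sends the columns of $Q$ to the $\varphi_\alpha$. So it suffices to find a good approximation $f_c$ to $b$ and return $\tilde x=R^{-1}c$.

### 2.2 Two Standard Fast Transforms

The first transform is the unidirectional principle for sparse grids [12]. Call a matrix *graded* if its rows and columns carry degrees in $\mathbb N_0$ such that:

- on each side, one index has degree $0$ and at most three have any given positive degree;
- the entry of degree $(0,0)$ is $1$;
- an entry vanishes whenever its row degree exceeds its column degree.

**Proposition 2.1.** *Let $E_1,\dots,E_D$ be graded, and let $E$ be the submatrix of $\bigotimes_dE_d$ on the indices whose degree vectors lie in $\mathcal J$. Let $\tau\ge1$. Suppose that for $1\le n\le\max_{\alpha\in\mathcal J}\alpha_d$, the block of $E_d$ of degrees at most $n$ can be applied in $n\tau$ operations. Then $E$ can be applied in $\tau NG^{O(1)}$ operations. The same holds with all matrices transposed.*

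*Proof.* Apply the factors one at a time. No degree increases and $\mathcal J$ is lower, so every intermediate array is supported on degree vectors in $\mathcal J$. Each such vector corresponds to at most $3^k$ entries.

At step $d$, fibers of maximal degree $0$ need no work. The maximal degrees of the other fibers sum to at most $3^k|\{\alpha\in\mathcal J:\alpha_d>0\}|$. Summing over $d$ gives at most $k3^kN$. Search trees locate the fibers with polylogarithmic overhead. For the transpose, apply the transposed steps in reverse order. ∎

Let $H$ be either $\mathbb Z_2$ or the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, with uniform probability measure. Its characters are $\chi_m(\theta)=(-1)^{m\theta}$ for $m\in\{0,1\}$, or $\chi_m(\theta)=e^{im\theta}$ for $m\in\mathbb Z$. A function on $H$ has *degree at most $j$* if it is a combination of the $\chi_m$ with $|m|\le j$. Characters of $H^D$ are indexed by vectors $m$.

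Draw independent uniform $\theta^0,\theta^1,\dots\in H^D$. For an integer $t\ge0$ with binary digits $t_1,t_2,\dots$, starting from the least significant, put

$$
\theta(t)=\theta^0+\sum_{i\ge1}t_i\theta^i\quad(H=\mathbb Z_2),\qquad
\theta(t)=\theta^0+t\theta^1\quad(H=\mathbb T). \tag{5}
$$

**Proposition 2.2.** *The points $\theta(t)$ are uniform and pairwise independent. Let $n$ be a power of two, and take $n'$ frequencies with at most $k$ nonzero entries each. The matrix $(\chi_m(\theta(t)))_{t<n,\,m}$ and its adjoint can be applied in $O(k(n+n')\log^2(n+n'))$ operations.*

*Proof.* For $t\ne t'$, the difference $\theta(t)-\theta(t')$ is uniform and depends only on $\theta^1,\theta^2,\dots$. Given these vectors, $\theta(t)$ is uniform. This proves the first claim.

For $\mathbb Z_2$, each column is a signed column of the $n\times n$ Walsh–Hadamard matrix. For $\mathbb T$, the entries are $\chi_m(\theta^0)\chi_m(\theta^1)^t$, so fast multipoint polynomial evaluation and its transpose apply [20]. ∎

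## 3 Our Contribution: A Fast Solver for Lower Sets of Low Interaction Order

### 3.1 Main Results

Let $0<\epsilon,\eta\le1$. Let $\mathcal J\subset\mathbb N_0^D$ be any lower set with $N\ge\max(D,2)$ elements, and let $k,B,G$ be as in (3). Costs are expected values in the model of Section 2.

**Theorem 3.1 (Legendre Spaces).** *There is a randomized algorithm that, for every $b\in L^2([-1,1]^D)$, returns Legendre coefficients $c\in\mathbb R^{\mathcal J}$ with*

$$
\mathbb E\|f_c-b\|^2\le(1+\epsilon)\min_{c'}\|f_{c'}-b\|^2+\eta\|b\|^2. \tag{6}
$$

*It uses $NG^{O(1)}(1/\epsilon+\log(1/\eta))$ values of $b$ and operations.*

**Theorem 3.2 (Arbitrary Factor Matrices).** *Let $A$ be as in (2), with factors of full column rank. There is a randomized algorithm that achieves (1) for every $b$. It reads $NG^{O(1)}(1/\epsilon+\log(1/\eta))$ entries of $b$, and its number of operations is*

$$
O\Big(\sum_dM_dN_d^2\Big)+NBG^{O(1)}\big(1/\epsilon+\log(1/\eta)\big).
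$$

Both algorithms are linear in $b$, and their sample locations do not depend on $b$.

### 3.2 Sampling Algorithm

The starting point is to write each coordinate measure as a mixture of images of the group $H$. We drop the index $d$ when discussing one coordinate.

**Definition 3.3 (Harmonic Representation).** A *harmonic representation with weights* $\omega_1,\omega_2,\dots\ge1$ consists of a random parameter $\zeta$ with law $\pi$, maps $\xi_\zeta$ from $H$ to the coordinate space, real functions $\psi_{j,\zeta}$ on $H$ for $j\ge1$, and a function $K(\zeta)\in\{1,2,4,\dots\}$ with $Z:=\mathbb EK\le4$. For $\theta$ uniform and independent of $\zeta$, we require:

- **(H1)** $\xi_\zeta(\theta)$ has law $\mu$, and $\mathbb E[\psi_{j,\zeta}(\theta)h(\xi_\zeta(\theta))]=\langle h,\varphi_j\rangle$ for all $h\in L^2(\mu)$.
- **(H2)** $\varphi_j\circ\xi_\zeta$ and $\psi_{j,\zeta}$ have degree at most $j$, and $\mathbb E_\theta\psi_{j,\zeta}=0$.
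- **(H3)** $\mathbb E_\theta|\sum_jc_j\psi_{j,\zeta}|^2\le K(\zeta)\sum_j\omega_j^2|c_j|^2$ for every $\zeta$ and every finite sequence $c$.
- **(H4)** The laws $\mu$ and $K\pi/Z$ can be sampled in $O(1)$ expected operations. The matrices of Fourier coefficients of $(\varphi_j\circ\xi_\zeta)_{j\le n}$ and $(\psi_{j,\zeta})_{j\le n}$, and their transposes, can be applied in $O(n\log^2(2n))$ operations. The same bound holds for evaluating $\sum_{j\le n}c_j\varphi_j$ at one point.

**Proposition 3.4.**

(a) *Each factor in the matrix case has a harmonic representation with $H=\mathbb Z_2$ and $\omega_j^2=12j\log^2(j+1)$, after $O(M_dN_d)$ preprocessing of $Q^{(d)}$.*

(b) *The Legendre system has a harmonic representation with $H=\mathbb T$ and $\omega_j=20\log(j+1)$.*

Let $\mathcal M$ be the set of frequencies $m$ with $(|m_1|,\dots,|m_D|)\in\mathcal J$. Then $|\mathcal M|\le2^kN$. For $m\in\mathcal M$ with support $S$, put

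$$
\Omega_m=\max_{\alpha\in\mathcal J,\ \operatorname{supp}\alpha=S}\ \prod_{d\in S}4\omega_{\alpha_d},
\qquad \Omega=\max_{m\in\mathcal M}\Omega_m .
$$

A subscript $S$ denotes a product over $S$, as in $p_S=\prod_{d\in S}p_d$.

One *round* of the algorithm estimates $c(h)$ for a function $h\in L^2(\mu)$. It has two steps.

**Step 1: random restriction.** Independently for each $d$, draw $\zeta_d$ from $K\pi/Z$ and a default node $v_d$ from $\mu_d$. Set $p_d=1/K(\zeta_d)$. For $a\in\{0,1\}^D$ and $\theta\in H^D$, define

$$
x(a,\theta)_d=\begin{cases}\xi_{\zeta_d}(\theta_d),&a_d=1,\\ v_d,&a_d=0,\end{cases}
\qquad g(a,\theta)=h(x(a,\theta)).
$$

We call coordinate $d$ *active* if $a_d=1$. Let $\rho$ be the product law under which $\mathbb P[a_d=1]=p_d$ and $\theta$ is uniform. For $m\in\mathcal M$ with support $S$, let

$$
\hat g_m=p_S^{-1/2}\,\mathbb E_\rho\big[g(a,\theta)\,a_S\,\overline{\chi_m(\theta)}\big].
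$$

Set $u_d(j,m)=Z_d\sqrt{p_d}\;\mathbb E_\theta[\psi_{j,\zeta_d}\chi_m]$, and define $U:\mathbb C^{\mathcal M}\to\mathbb C^{\mathcal J}$ by

$$
(U\gamma)_\alpha=\sum_{\substack{m\in\mathcal M\\ \operatorname{supp}m=\operatorname{supp}\alpha}}\gamma_m\prod_{d\in\operatorname{supp}\alpha}u_d(\alpha_d,m_d).
$$

**Proposition 3.5 (Restriction).** *We have $\mathbb E\|g\|_\rho^2=\|h\|^2$ and $\mathbb E\,U\hat g=c(h)$. For every restriction and every $\gamma$, we have $\|U\gamma\|^2\le\sum_m\Omega_m^2|\gamma_m|^2$.*

**Step 2: estimation of $\hat g$.** The coefficient $\hat g_m$ depends only on points at which all of $S$ is active, and such points may be very rare under $\rho$. We generate them directly, and let frequencies share them whenever possible.

Let $\Lambda=\lceil\log(2D)\rceil$ and $\tilde p_d=\max(p_d,2^{-\Lambda})=2^{-\lambda_d}$. We call $\lambda_d\in\{0,\dots,\Lambda\}$ the *level* of $d$. The likelihood ratio of the two Bernoulli laws is $w(a)=\prod_dw_d(a_d)$, where

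$$
w_d(1)=\frac{p_d}{\tilde p_d},\qquad w_d(0)=\frac{1-p_d}{1-\tilde p_d},
$$

and $w_d\equiv1$ if $p_d=\tilde p_d$.

The *pattern* of $m$ is the vector $\kappa$ in which $\kappa_\lambda$ counts the coordinates of level $\lambda$ in $\operatorname{supp}m$. The number of patterns is at most

$$
P=\binom{k+\Lambda+1}{k}\le(2e)^kG.
$$

For each pattern $\kappa$ occurring in $\mathcal M$, do the following, with all draws independent.

1. Create $\kappa_\lambda$ *colors* of level $\lambda$, for each $\lambda$. Each coordinate $d$ with $\kappa_{\lambda_d}>0$ draws a uniform color of its own level and a uniform *slot* in $\{1,\dots,2^{\lambda_d}\}$. Every other coordinate is uncolored and draws a bit $a_d^0$ with mean $\tilde p_d$.

2. A *cell* $z$ assigns a slot in $\{1,\dots,2^\lambda\}$ to each color of level $\lambda$. For colored $d$, let $a_d(z)$ be the indicator that $z$ assigns the slot of $d$ to the color of $d$. For uncolored $d$, let $a_d(z)=a_d^0$.

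3. A frequency of pattern $\kappa$ is *colorful* if the coordinates in its support have distinct colors. This has probability
$$
\beta_\kappa=\prod_\lambda\kappa_\lambda!/\kappa_\lambda^{\kappa_\lambda}\ge e^{-k}.
$$
A colorful frequency uses every color once, so its slots form a cell. Let $\mathcal M_z$ be the set of colorful frequencies with cell $z$.

4. Draw the sequence (5). For each nonempty $\mathcal M_z$, let $n_z$ be the least power of two with $n_z\ge|\mathcal M_z|$. Keep each index $0\le t<n_z$ with probability
$$
q_z=\frac1{n_z\Omega^2}\sum_{m\in\mathcal M_z}\Omega_m^2\le1.
$$

5. For $m\in\mathcal M_z$ with support $S$, set
$$
\gamma_m=\frac{\tilde p_S\,w(a(z))}{\beta_\kappa\sqrt{p_S}}\,Y_m,\qquad
Y_m=\frac1{q_zn_z}\sum_{t\text{ kept}}g(a(z),\theta(t))\,\overline{\chi_m(\theta(t))}. \tag{7}
$$
Set $\gamma_m=0$ if $m$ has pattern $\kappa$ and is not colorful.

The output of the round is $Th=\operatorname{Re}U\gamma$. Put $V=4e^{2k}P\Omega^2$.

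**Proposition 3.6 (Estimation).** *Conditionally on the restriction,*

$$
\mathbb E\gamma=\hat g,\qquad \mathbb E\sum_m\Omega_m^2|\gamma_m|^2\le V\|g\|_\rho^2.
$$

*The expected number of values of $h$ used is at most $\Omega^{-2}\sum_m\Omega_m^2$.*

A fast estimator alone would give an error proportional to $\|b\|$. To obtain (1), we must also subtract the current approximation at the sample points. This involves all of its terms, including those that are not colorful.

**Proposition 3.7 (Exact Residuals).** *Given $c$ and access to $b$, one round applied to $h=b-f_c$ costs $NG^{O(1)}$ operations.*

> **Algorithm 1.**
> **Input:** $\mathcal J$, the harmonic representations, $\epsilon$, $\eta$, and access to $b$.
>
> 1. Set $c=0$.
> 2. Repeat $\lceil\log(1/\eta)\rceil$ times: apply $\lceil2V\rceil$ independent rounds to $b-f_c$, and add their average to $c$.
> 3. Apply $\lceil2V/\epsilon\rceil$ independent rounds to $b-f_c$, and add their average to $c$.
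> 4. Return $c$, or $\tilde x=R^{-1}c$ in the matrix case.

### 3.3 Proofs

*Proof of Proposition 3.4.* The functions $\psi_{j,\zeta}$ are real, so it suffices to check (H3) for real $c$.

**(a)** Let $\zeta=(i,i')$ have law $\mu\otimes\mu$, and set

$$
\xi_\zeta(0)=i,\qquad\xi_\zeta(1)=i',\qquad\psi_{j,\zeta}(\theta)=2(-1)^\theta\varphi_j(i).
$$

For $j\ge1$ the function $\varphi_j$ has mean zero, so $\mathbb E[\varphi_j(i)(h(i)-h(i'))]=\langle h,\varphi_j\rangle$. This gives (H1), and (H2) is immediate.

By the Cauchy–Schwarz inequality, (H3) holds for any $K\ge K_0$, where $K_0(i)=4\sum_{j\ge1}\varphi_j(i)^2/\omega_j^2$. Grouping the indices $j$ dyadically gives

$$
\mathbb EK_0\le\frac13\sum_{j\ge1}\frac1{j\log^2(j+1)}\le\frac13\Big(1+\sum_{l\ge1}l^{-2}\Big)<1.
$$

Let $K$ be the least power of two that is at least $\max(1,K_0)$. Then $K\le1+2K_0$, so $Z\le3$. For (H4), alias tables sample $\mu$ and $K\mu/Z$, and the Fourier coefficient matrices have only two rows.

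**(b)** Let $\zeta$ be uniform on $(0,1)$ and $r=\sqrt{1-\zeta^2}$. Set

$$
\xi_\zeta(\theta)=r\cos\theta,\qquad
\psi_{j,\zeta}(\theta)=-\frac{2}{j(j+1)}\,\partial_\theta^2\big[\varphi_j(r\cos\theta)\big].
$$

Property (H2) is clear.

Write $x=r\cos\theta$ and $y=r\sin\theta$. By Archimedes' theorem, the point $(x,y,\pm\zeta)$ with a random sign is uniform on the unit sphere. Hence $x$ is uniform on $[-1,1]$ and $\mathbb E[y^2\mid x]=(1-x^2)/2$. Since $\partial_\theta^2[\varphi_j(x)]=y^2\varphi_j''-x\varphi_j'$, Legendre's equation gives

$$
\mathbb E[\psi_{j,\zeta}\mid x]=\frac{-(1-x^2)\varphi_j''+2x\varphi_j'}{j(j+1)}=\varphi_j(x).
$$

This proves (H1).

For (H3), put

$$
\Phi=\sum_{j\ge1}c_j\varphi_j,\qquad F=\sum_{j\ge1}\frac{2c_j\varphi_j}{j(j+1)},\qquad \Psi=\sum_{j\ge1}c_j\psi_{j,\zeta}.
$$

Then $((1-x^2)F')'=-2\Phi$. Let $s=y^2/(1-x^2)=y^2/(y^2+\zeta^2)\in[0,1]$. Eliminating $F''$ gives

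$$
\Psi=-y^2F''+xF'=2s\Phi+(1-2s)xF',
\qquad\text{so}\qquad|\Psi|\le2s|\Phi|+|F'|.
$$

We also have $(1-x^2)F'(x)=2\int_x^1\Phi=-2\int_{-1}^x\Phi$ and $\int_{-1}^1\Phi^2=2\|c\|^2$. Using the shorter of the two intervals, we obtain

$$
F'(x)^2\le\frac{8\|c\|^2}{1-x^2},\qquad|F'(x)|\le2\|\Phi\|_\infty.
$$

Fix $\zeta$. Since $\mathbb E_\theta(1-r^2\cos^2\theta)^{-1}=1/\zeta$, we get $\mathbb E_\theta F'^2\le8\|c\|^2/\zeta$. The density of $x$ is $1/(\pi|y|)$, and $s^2/|y|\le s/|y|\le1/(2\zeta)$. Therefore $\mathbb E_\theta(2s\Phi)^2\le4\|c\|^2/(\pi\zeta)$. The triangle inequality yields

$$
\mathbb E_\theta\Psi^2\le16\|c\|^2/\zeta. \tag{8}
$$

If $c$ is supported on $j\le n$, then $\|\varphi_j\|_\infty^2=2j+1$ gives a second bound,

$$
|\Psi|\le4\|\Phi\|_\infty\le4(n+1)\|c\|. \tag{9}
$$

For $2^{-l-1}<\zeta\le2^{-l}$, define

$$
K(\zeta)=2^{l+2}\,4^{-\lfloor\log(l+1)\rfloor}\ \ge\ \frac{2^{l+2}}{(l+1)^2}>1.
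$$

Then $Z=2\sum_{i\ge0}2^i4^{-i}=4$. Split $c=c'+c''$, where $c'$ contains the indices $j\le2^{l/4}$. Applying (9) to $c'$ and (8) to $c''$ gives

$$
\mathbb E_\theta\Psi^2\le128\cdot2^{l/2}\|c'\|^2+64\cdot2^l\|c''\|^2.
$$

For every $j$, the inequalities $\omega_j^2\ge400$ and $(l+1)^2\le7\cdot2^{l/2}$ imply $K\omega_j^2\ge128\cdot2^{l/2}$. For $j>2^{l/4}$ we have $\log(j+1)\ge\max(1,l/4)\ge(l+1)/5$, and so $K\omega_j^2\ge64\cdot2^l$. This proves (H3).

It remains to check (H4). To sample $K\pi/Z$, choose $i\ge0$ with probability $2^{-i-1}$, then an integer $l+1$ uniformly in $[2^i,2^{i+1})$, then $\zeta$ uniformly in $(2^{-l-1},2^{-l}]$.

Conversion of a degree $n$ polynomial from the Legendre basis to monomials takes $O(n\log^2(2n))$ operations [19]. Horner's rule then evaluates it at a point. Substituting $x=r(X+X^{-1})/2$ by divide and conquer gives its Fourier coefficients within the same bound. The $m$-th Fourier coefficient of $\psi_{j,\zeta}$ is that of $\varphi_j\circ\xi_\zeta$ times $2m^2/(j(j+1))$, so the second matrix is a diagonal rescaling of the first. The transposes have the same cost by the transposition principle [20]. ∎

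*Proof of Proposition 3.5.* Consider one coordinate, and average over both the restriction and $(a,\theta)\sim\rho$. The density $K/Z$ of $\zeta$ and the activation probability $1/K$ multiply to the constant $1/Z$. Thus $a=1$ has probability $1/Z$, and given $a=1$ the parameter $\zeta$ has law $\pi$. Given $a=0$, the node is $v\sim\mu$.

By (H1), the node $x$ therefore has law $\mu$, and

$$
\mathbb E[Za\,\psi_{j,\zeta}(\theta)\mid x]=\varphi_j(x). \tag{10}
$$

The coordinates are independent, so $x(a,\theta)$ has the product law $\mu$. Hence $\mathbb E\|g\|_\rho^2=\|h\|^2$.

By (H2), $Z_d\psi_{j,\zeta_d}=p_d^{-1/2}\sum_{0<|m|\le j}u_d(j,m)\overline{\chi_m}$. Multiply these expansions over $d\in\operatorname{supp}\alpha$, with $j=\alpha_d$. Every resulting frequency lies in $\mathcal M$, because $\mathcal J$ is lower. Consequently,

$$
(U\hat g)_\alpha=\mathbb E_\rho\Big[g\prod_{d\in\operatorname{supp}\alpha}Z_da_d\,\psi_{\alpha_d,\zeta_d}(\theta_d)\Big].
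$$

The product is square integrable by (H3). By (10) and independence, the expectation over the restriction is $\langle h,\varphi_\alpha\rangle$.

Finally, Parseval's identity and (H3) give

$$
\sum_m\Big|\sum_jc_ju_d(j,m)\Big|^2=Z_d^2p_d\,\mathbb E_\theta\Big|\sum_jc_j\psi_{j,\zeta_d}\Big|^2\le16\sum_j\omega_j^2|c_j|^2.
$$

So the matrix with entries $u_d(j,m)/(4\omega_j)$ is a contraction. The matrix $U$ is block diagonal, with one block for each support $S$. That block is a submatrix of a Kronecker product of contractions, with row $\alpha$ multiplied by $\prod_{d\in S}4\omega_{\alpha_d}$. Its norm is at most the common value of $\Omega_m$ for frequencies with support $S$. ∎

*Proof of Proposition 3.6.* Fix the restriction and a pattern $\kappa$. Let $\tilde\rho$ denote $\rho$ with $\tilde p$ in place of $p$, so that $d\rho=w\,d\tilde\rho$. For any fixed cell $z$ and any fixed coloring, the bits $a_d(z)$ are independent with means $\tilde p_d$.

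*Mean.* Let $m$ have pattern $\kappa$ and support $S$. Condition on a coloring for which $m$ is colorful, and on the slots of the coordinates in $S$. This fixes the cell $z$ of $m$. We have $a_d(z)=1$ on $S$, and the other bits remain independent with means $\tilde p_d$.

For any values of the remaining slots and bits, the expectation of $Y_m$ is $\mathbb E_\theta[g(a(z),\theta)\overline{\chi_m(\theta)}]$. The factor $\beta_\kappa^{-1}$ in (7) cancels the probability of being colorful. Hence

$$
\mathbb E\gamma_m=\frac{\tilde p_S}{\sqrt{p_S}}\,\mathbb E_{\tilde\rho}[w\,g\,\overline{\chi_m}\mid a_S=1]
=\frac1{\sqrt{p_S}}\,\mathbb E_\rho[g\,a_S\overline{\chi_m}]=\hat g_m.
$$

*Second moment.* Condition on all colors, slots and bits, and write $g_z=g(a(z),\cdot)\in L^2(H^D)$. By Proposition 2.2, $Y_m$ is an average of $n_z$ pairwise independent terms. Each has mean $\langle g_z,\chi_m\rangle$ and second moment $\|g_z\|^2/q_z$. Bessel's inequality and the definition of $q_z$ give

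$$
\sum_{m\in\mathcal M_z}\Omega_m^2\,\mathbb E|Y_m|^2
\le\sum_{m\in\mathcal M_z}\Omega_m^2\Big(|\langle g_z,\chi_m\rangle|^2+\frac{\|g_z\|^2}{q_zn_z}\Big)
\le2\Omega^2\|g_z\|^2. \tag{11}
$$

Let $C_\kappa$ be the total number of cells, including empty ones. Every support $S$ of pattern $\kappa$ has $\tilde p_S=1/C_\kappa$. Moreover, $w_d\le(1-\frac1{2D})^{-1}$ and $(1-\frac1{2D})^{-D}\le2$. So, whenever $a_S=1$,

$$
\frac{\tilde p_S^2\,w(a)^2}{p_S}=\tilde p_S\,w(a)\prod_{d\notin S}w_d(a_d)\le\frac{2w(a)}{C_\kappa}. \tag{12}
$$

Combine (11) and (12), extend the sum to all cells, and remove the conditioning:

$$
\mathbb E\sum_{m\text{ of pattern }\kappa}\Omega_m^2|\gamma_m|^2
\le\frac{4\Omega^2}{\beta_\kappa^2C_\kappa}\sum_z\mathbb E\big[w(a(z))\|g_z\|^2\big]
=\frac{4\Omega^2}{\beta_\kappa^2}\|g\|_\rho^2.
$$

Summing over at most $P$ patterns proves the second-moment bound.

*Samples.* Cell $z$ uses on average $q_zn_z=\Omega^{-2}\sum_{m\in\mathcal M_z}\Omega_m^2$ values. Each frequency belongs to at most one cell of one pattern, which proves the last claim. ∎

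*Proof of Proposition 3.7.* In each coordinate,

$$
\varphi_j(x(a,\theta)_d)=\varphi_j(v_d)+a_d\big[\varphi_j(\xi_{\zeta_d}(\theta_d))-\varphi_j(v_d)\big].
$$

The bracket has degree at most $j$ and vanishes for $j=0$. Give the function $1$ degree $0$, and give $a_d\chi_m$ degree $\max(1,|m|)$. The expansion in these functions is then described by a graded matrix. By (H4) and Proposition 2.1, we can compute in $NG^{O(1)}$ operations a representation

$$
f_c(x(a,\theta))=\sum_{S,m}F_{S,m}\,a_S\,\chi_m(\theta), \tag{13}
$$

with at most $3^kN$ terms, each satisfying $\operatorname{supp}m\subseteq S$ and $|S|\le k$.

Fix a pattern, with its colors, slots and bits. Discard a term of (13) if $S$ contains an uncolored coordinate with $a_d^0=0$, or two coordinates with the same color and different slots. Such a term vanishes in every cell.

Each remaining set $S$ determines a *partial cell* $y$, which assigns a slot to each color occurring in $S$. We have $a_S(z)=1$ exactly when $z$ extends $y$. Let $F_y(\theta)$ be the sum of $F_{S,m}\chi_m(\theta)$ over the terms with partial cell $y$. Then

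$$
f_c(x(a(z),\theta))=\sum_{y\subseteq z}F_y(\theta). \tag{14}
$$

There are at most $k$ colors, so this sum has at most $2^k$ terms.

For each $y$ contained in a nonempty cell, let $n_y$ be the largest $n_z$ among the nonempty cells extending it. Then

$$
\sum_yn_y\le2^k\sum_zn_z\le2^{k+1}|\mathcal M|\le2^{2k+1}N.
$$

The polynomials $F_y$ have at most $3^kN$ terms in total. By Proposition 2.2, all the values $F_y(\theta(t))$ with $t<n_y$ can be computed in $NG^{O(1)}$ operations. All cells use initial segments of the same sequence $\theta(t)$. Hence (14) gives $f_c$ at every sample point within the same bound.

The sums $Y_m$ are computed cell by cell with the adjoint transform of Proposition 2.2. To find $w(a(z))$ in $O(k)$ operations, first store, for each color and slot, the product of $w_d(1)/w_d(0)$ over its coordinates. These tables and the random draws for the coordinates cost $DG^{O(1)}\le NG^{O(1)}$. Empty cells are never visited.

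There are at most $P\le G^{O(1)}$ patterns. Finally, $U^\top$ has the form required in Proposition 2.1, with $\deg m=|m|$, so $U$ is applied in $NG^{O(1)}$ operations by (H4). ∎

*Proof of Theorems 3.1 and 3.2.*

*Error.* Propositions 3.5 and 3.6 give

$$
\mathbb E\,Th=c(h),\qquad\mathbb E\|Th\|^2\le V\|h\|^2.
$$

Let $c^*=c(b)$ and $\sigma=\|b-f_{c^*}\|$. Suppose $c^+$ is obtained from $c$ by adding the average of $n$ independent rounds applied to $b-f_c$. Given $c$, the vector $c^+$ has mean $c^*$, and

$$
\mathbb E\|c^+-c^*\|^2\le\frac Vn\|b-f_c\|^2=\frac Vn\big(\sigma^2+\|c-c^*\|^2\big).
$$

Initially $\|c-c^*\|\le\|b\|$. After line 2 of Algorithm 1 we therefore have $\mathbb E\|c-c^*\|^2\le\sigma^2+\eta\|b\|^2$. After line 3 we have $\mathbb E\|c-c^*\|^2\le\epsilon\sigma^2+\eta\|b\|^2$. Adding $\sigma^2$ proves (6).

*Cost.* Write $I=1/\epsilon+\log(1/\eta)$. There are $O(VI)$ rounds. By Propositions 3.6 and 3.7, they use

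$$
N\Omega^2G^{O(1)}I\ \text{ operations}\qquad\text{and}\qquad G^{O(1)}I\sum_{m\in\mathcal M}\Omega_m^2\ \text{ values of }b. \tag{15}
$$

In the Legendre case, (4) gives $\Omega\le80^kG$. Together with $|\mathcal M|\le2^kN$, this proves Theorem 3.1.

In the matrix case, $\mathcal M$ has one frequency for each support $S$ occurring in $\mathcal J$. Let $B_S$ be the maximum of $\prod_{d\in S}\alpha_d$ over the indices in $\mathcal J$ with support $S$. By (4), $\Omega_m^2\le192^kG^2B_S$, so $\Omega^2\le BG^{O(1)}$.

Since $\mathcal J$ is lower, it contains at least $B_S$ indices with support exactly $S$. Hence $\sum_SB_S\le N$ and $\sum_m\Omega_m^2\le NG^{O(1)}$. Substitution in (15) gives the counts in Theorem 3.2.

The QR decompositions cost $O(\sum_dM_dN_d^2)$. Both $\bigotimes_dR^{(d)}$ and its inverse preserve the vectors supported on $\mathcal J$, so

$$
R^{-1}=\Big(\bigotimes_d(R^{(d)})^{-1}\Big)_{\mathcal J,\mathcal J}.
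$$

After scaling, these factors are graded, and no degree in $\mathcal J$ exceeds $B$. Proposition 2.1 with $\tau=O(B)$ therefore covers line 4.

*Zero entries.* Suppose that column $0$ of some $Q^{(d)}$ has zero entries, and let $\delta=\eta/22$. For each $d$, choose a unit vector without zero entries within distance $\delta/D$ of that column. Let $O_d$ be the plane rotation taking the column to this vector. Then $O=\bigotimes_dO_d$ differs from the identity by at most $\delta$ in norm.

Run lines 1–3 with the factors $O_dQ^{(d)}$ and tolerance $\eta/2$, and return $R^{-1}c$. Put $b'=O^\top b$. Since $\|OQc-b\|=\|Qc-b'\|$, the guarantee holds for $Q$ and $b'$.

We have $\|b'-b\|\le\delta\|b\|$, so the optimal squared residual for $b'$ exceeds that for $b$ by at most $3\delta\|b\|^2$. Also $\mathbb E\|Qc-b'\|^2\le3\|b\|^2$. It follows that

$$
\mathbb E\|Qc-b\|^2\le\mathbb E\|Qc-b'\|^2+5\delta\|b\|^2
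\le(1+\epsilon)\min_x\|Ax-b\|^2+\Big(\frac\eta2+11\delta\Big)\|b\|^2.
$$

This is (1). ∎

## 4 Examples

We evaluate the bounds for standard index sets, omitting the factor $1/\epsilon+\log(1/\eta)$ and the QR preprocessing. No numerical experiments are reported.

### 4.1 Unstructured Lower Sets

If $k$ is bounded, then $G\le(2+\log N)^k$ and Theorem 3.1 gives cost $N\,\mathrm{polylog}\,N$. This covers every lower set in a fixed dimension. It also covers polynomial ANOVA models of fixed order in many variables, with any downward closed choice of interactions and degrees.

If all indices have total degree at most $p$, then $k\le p$ and $B\le2^p$. For $p=o(\log N)$, Theorem 3.2 gives cost $N^{1+o(1)}$ for all factor matrices of full column rank, including the Gauss quadrature matrices of [1].

### 4.2 Total Degree and Hyperbolic Cross Sets

For the total degree set of order $p$, we have $k=\min(D,p)$ and

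$$
N=\binom{D+p}{p}\ge\Big(1+\frac{\max(D,p)}{\min(D,p)}\Big)^k.
$$

Theorem 3.1 gives cost $N^{1+o(1)}$ when $D/p$ tends to $0$ or to $\infty$.

For the hyperbolic cross $\{\alpha:\prod_d(\alpha_d+1)\le n\}$, we have $k=\min(D,\lfloor\log n\rfloor)$ and $N\ge\max(n,\binom Dk)$. The same conclusion holds when $D/\log n$ tends to $0$ or to $\infty$.

In both families, when the ratio tends to $\infty$ we have $B\le2^{k+1}$. Theorem 3.2 then gives cost $N^{1+o(1)}$ as well.

### 4.3 Anisotropic Sets

Parametric models whose inputs have algebraically decaying influence lead to sets $\mathcal J=\{\alpha:\sum_d\nu_d\alpha_d\le L\}$. Here $\nu_d$ is nondecreasing and $c_1\log(d+1)\le\nu_d\le c_2\log(d+1)$, for fixed $c_1,c_2>0$. Let $D$ be the number of coordinates with $\nu_d\le L$, and let $L\to\infty$.

Counting unit vectors shows that $L=O(\log N)$. Splitting the coordinates at $d_0=\sqrt{\log N}$, we find for every $\alpha\in\mathcal J$ that

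$$
\sum_d\log(\alpha_d+1)\le d_0\log\Big(1+\frac L{c_1}\Big)+\frac{L}{c_1\log d_0}=O\Big(\frac{\log N}{\log\log N}\Big).
$$

This bounds both $k$ and $\log B$, so both theorems give $N^{1+o(1)}$ samples and operations. In this example $D$ can be a power of $N$. Writing out the sample points, which we charge to the queries, then costs more than the solve.

## 5 Conclusion

The lower set property makes more than sampling efficient. When $k=o(\log N)$, it allows the entire least squares problem to be solved to the accuracy (1) with $N^{1+o(1)}$ samples and operations, up to the accuracy factor. This holds for all Legendre spaces, and for arbitrary Kronecker factors, after preprocessing, when also $B=N^{o(1)}$.

Several questions remain open. The bounds are not almost linear when $k$ is proportional to $\log N$, and we do not know whether the factor $B$ is necessary for general matrices. The sample size exceeds that of independent leverage score sampling by a factor $G^{O(1)}$. Finally, the constants are large and the analysis assumes exact arithmetic, so a practical method would need sharper variance bounds and a study of rounding errors.
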